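# The number of recursion steps in the nD-systems approach to polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the nD-systems approach to polynomial optimization, a value $y_t$ of an $n$-dimensional time series is computed from $m^n$ initial values by means of $n$ recursions of order $m$. Bleylevens, Peeters and Hanzon showed that the optimal number of recursion steps grows linearly with the total time $|t|$. Their lower bound has slope $1/m$, and for full recursions (those with no vanishing coefficients) they found the optimal slope when $n=2$. We study full recursions with $n\ge 3$. The optimal slope is shown to be exactly $4m^2-5m+2$ when $n=3$, and exactly $(n+1)2^{n-2}$ when $m=2$, in every direction of the time space. For $m\ge3$ it is at least $\frac1{10}((1+\delta)m)^{n-1}$, with an absolute constant $\delta>0$. It is at most $(2m-1)^{n-1}$ when all coordinates of $t$ are at least $m-1$. For fixed $m$ this is exponentially smaller in $n$ than the slope of the earlier linear method. The lower bounds concern algorithms which proceed by applying the recursions.

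*Key words:* global polynomial optimization, Stetter-Möller matrix method, nD-systems, shortest path problem, stable patterns

## 1 Introduction

The stationary points of a polynomial $\lambda(x_1^{m+1}+\dots+x_n^{m+1})+q(x_1,\dots,x_n)$, with $\lambda>0$, $m$ odd and $\deg q\le m$, can be obtained from an eigenvalue problem of size $N=m^n$, see Möller and Stetter (1995) and Hanzon and Jibetean (2003). Bleylevens et al. (2007) avoid forming the matrices involved. They read the first order conditions as recursions for a time series $y_t$, $t\in\mathbb N^n$, and they ask how few recursion steps suffice to reach a given time instant $t$. The set-up is recalled in Sections 2 and 3.

Their main theorem (Theorem 6.1) gives a lower bound of $(|t|-n(m-1))/m$ steps. Their linear method (Proposition 7.6 and Section 8) uses $\binom{nm-1}{n-1}$ steps per unit of total time. For full recursions and $n=2$ they close this gap, the optimal slope being $2m-1$. For $n=3$ they give constructions with $m=2$ and $m=3$, and in general they turn to heuristics. The approach is developed further in Bleylevens (2010). We know of no later sharpening of the general bounds.

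For full recursions we determine the optimal slope when $n=3$ and when $m=2$. In the remaining cases we improve both bounds by factors which are exponential in $n$. The result is stated in Section 4. The lower bounds are proved in Section 5, the procedures behind the upper bounds are given in Section 6, and Section 7 compares some values.

Other models of computation lead to different questions. If general arithmetic in the quotient algebra is allowed, repeated squaring needs only $O(\log|t|)$ products, see Fiduccia (1985) and Bostan and Mori (2021) for $n=1$. Fast multivariate division is treated by van der Hoeven (2017), and the hardness of finitely valued nonlinear recurrences by Parfenov and Vyalyi (2026). The sets of time instants studied here resemble the row sets of the greedy resultant matrices of Canny and Pedersen (1993) and Checa and Emiris (2022). In those constructions the equation used at each lattice point is prescribed by a subdivision, whereas our lower bounds cover every choice.

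## 2 The nD-system

Let $\mathbb N=\{0,1,2,\dots\}$, let $e_1,\dots,e_n$ be the unit vectors, and write $|t|=t_1+\dots+t_n$. Throughout,
$$m\ge2,\qquad u=m-1,\qquad d=n-1 .$$
Equations $x_i^m=f^{(i)}(x)$ with $\deg f^{(i)}\le u$ correspond to the recursions
$$y_{t+me_i}=\sum_{\alpha\in\mathbb N^n,\ |\alpha|\le u}f^{(i)}_\alpha\,y_{t+\alpha},\qquad t\in\mathbb N^n,\quad i=1,\dots,n. \tag{1}$$
Put $B=\{0,\dots,u\}^n$. The state vector at time $t$ is $w_t=(y_s)_{s\in t+B}$, and the initial state $w_0$ determines the series. One has $w_{t+e_i}=A_{x_i}^Tw_t$, where $A_{x_i}$ is the matrix of multiplication by $x_i$ in the quotient algebra.

The recursions are *full* if all the $f^{(i)}_\alpha$ are nonzero. This is the case for the first order conditions above when $q$ is generic.

We use the simplices
$$\Delta_j=\{\alpha\in\mathbb N^n:|\alpha|=j\},\qquad E_j=\{\alpha\in\mathbb N^d:|\alpha|\le j\},\qquad E=E_1 .$$
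Sums of sets are Minkowski sums, and $mX=\{mx:x\in X\}$. Note that $\Delta_j+\Delta_k=\Delta_{j+k}$ and $E_j+E_k=E_{j+k}$.

## 3 Problem statement

A *step* computes one value $y_s$ from known values by one of the recursions (1). For full recursions all steps have the same cost, and an algorithm is described by the time instants that it visits.

**Definition 3.1** A *computation* is a finite set $W\subset\mathbb N^n$ together with an index $i(s)$ for each $s\in W\setminus B$, such that $s_{i(s)}\ge m$ and
$$s-me_{i(s)}+\alpha\in W\cup B\qquad\text{for all }\alpha\in\mathbb N^n\text{ with }|\alpha|\le u. \tag{2}$$
Its cost is $|W\setminus B|$. The least cost of a computation with $t\in W\cup B$ is denoted by $L(t)$.

The steps can be carried out in order of increasing total time. Thus $L(t)$ is the value of the shortest path problem of Bleylevens et al. (2007, Section 7) for full recursions and uniform costs. The question is how fast $L(t)$ grows with $|t|$.

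## 4 The slope of the linear complexity

For $m\ge3$ define
$$\rho_m=\max_{0<z<1}\Big(m+\frac z{1-z}\Big)(1-z^{m-1}),\qquad \kappa_m=1+\frac{(m-1)^{m-1}}{(m-2)^{m-2}} .$$
The function being maximized equals $m+z+\dots+z^{u-1}-uz^u$, so the maximum exists and exceeds $m$. One has $\rho_3=25/8$ and $\kappa_3=5$. The choice $z=1-2/m$ shows that $\rho_m>1.29\,m$ for large $m$.

**Theorem 4.1** *Let $n\ge3$ and let the recursions be full. The following statements hold, with terms $O(1)$ that are bounded in terms of $n$ and $m$ only.*

*(i) If $n=3$, then for every $t$*
$$L(t)=(4m^2-5m+2)\,|t|+O(1).$$

*(ii) If $m=2$, then for every $t$*
$$L(t)=(n+1)2^{n-2}\,|t|+O(1).$$

*(iii) If $m\ge3$, then for every $t$*
$$L(t)\ge\max\Big\{4-\frac5m+\frac2{m^2},\ \frac{2^{(n-1)/80000}}{10}\Big\}\,m^{n-1}|t|-O(1).$$
*If $t$ lies on a time axis, then also $L(t)\ge\rho_m^{\,n-1}|t|-O(1)$.*

*(iv) If $m\ge3$, then $L(t)\le4\kappa_m^{\,n-1}|t|+O(1)$ for every $t$. If all $t_i\ge m-1$, then also*
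$$L(t)\le(2m-1)^{n-1}|t|+O(1).$$

The lower bounds are Propositions 5.4–5.7. The upper bounds follow from Propositions 6.1, 6.2 and 6.4, and they are valid for recursions which are not full as well. The lower bounds do need an assumption, since at most $|t|/m$ steps are required when all $f^{(i)}=1$.

## 5 The layers of a computation

Fix a computation which contains $t$, and put $K=|t|-nu$. We may assume $K>0$. Define
$$S_0=\{t\},\qquad P_k=\{s-me_{i(s)}:s\in S_k\},\qquad S_{k+1}=P_k+\Delta_u .$$
The points of the *layer* $S_k$ have total time $|t|-k$. For $k<K$ they lie outside $B$, and by (2) they belong to $W$. Hence these sets are well defined, and the cost is at least $\sum_{k<K}|S_k|$. All indices of layers below are understood to be less than $K$. By construction,
$$P_k+\Delta_u=S_{k+1}\subseteq P_{k+1}+m\Delta_1,\qquad |P_k|\le|S_k|. \tag{3}$$
By induction on $j$ this gives
$$P_k+\Delta_{uj}\subseteq P_{k+j}+m\Delta_j. \tag{4}$$

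These relations describe a discrete version of the cup game of Dietz and Sleator (1987). An adversary adds $u$ units, the algorithm removes $m$ units from one coordinate, and we count the reachable positions.

**Lemma 5.1** *For $k\ge d$, the first $d$ coordinates of the points of $P_k$ take all $m^d$ values modulo $m$.*

**Proof.** The set $P_0+\Delta_{uk}$ has this property, because the first $d$ coordinates of a point of $\Delta_{uk}$ can be chosen freely in $\{0,\dots,u\}$. Now apply (4). □

### 5.1 The 3D-case

In the next two lemmas $E_j$ and $E=\{0,e_1,e_2\}$ are subsets of $\mathbb Z^2$. A subset of $\mathbb Z^2$ is called *complete* if it meets every class modulo $m\mathbb Z^2$. The first lemma uses a topological argument of the kind familiar from Sperner's lemma.

**Lemma 5.2** *Let $P,P'\subset\mathbb Z^2$ be finite, with $P$ complete and $P+E_u\subseteq P'+mE$. Then $|P'|\ge m^2+\binom u2$.*

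**Proof.** Clearly $P'$ is complete. We find $\binom u2$ classes in which it has at least two points. We may assume $u\ge2$.

Choose $D\subseteq P$ with one point in each class, and define $\beta:\mathbb Z^2\to\mathbb Z^2$ by $x-m\beta(x)\in D$. Then $\beta(x+mv)=\beta(x)+v$ for $v\in\mathbb Z^2$. The triangles with vertex sets $z+E$ and $z-E$, $z\in\mathbb Z^2$, triangulate the plane. Extend $\beta$ affinely over each of them. The map $x\mapsto m\beta(x)-x$ is then continuous and periodic, hence bounded. For any $v\in\mathbb R^2$, Brouwer's theorem applied to $x\mapsto mv-(m\beta(x)-x)$ gives a point with $\beta(x)=v$. So $\beta$ is onto.

It follows that there is a triangle, with vertex set $F$, such that $\beta(F)$ is not contained in any set $b-E$ with $b\in\mathbb Z^2$. Otherwise the image of $\beta$ would miss the interior of the triangle with vertex set $E$.

Suppose that the class of $x\in\mathbb Z^2$ contains only one point $x-mb$ of $P'$. For $x'\in x-E_u$ we have
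$$x-m\beta(x')=\big(x'-m\beta(x')\big)+(x-x')\in P+E_u\subseteq P'+mE .$$
This point is in the class of $x$, so it lies in $x-mb+mE$. Hence $\beta(x-E_u)\subseteq b-E$.

Therefore the class of every $x$ with $F\subseteq x-E_u$ contains at least two points of $P'$. If $F=z+E$, this applies to all $x\in z+e_1+e_2+E_{u-2}$. If $F=z-E$, it applies to all $x\in z+E_{u-2}$. In either case these are $\binom u2$ points in distinct classes. □

**Lemma 5.3** *If $P\subset\mathbb Z^2$ is finite and complete, then $|P+E_{j+1}|-|P+E_j|\ge2m+j$ for all $j\ge0$.*

**Proof.** Call two distinct points $x,x'$ adjacent if $x+E$ meets $x'+E$, that is, if they differ by $\pm e_1$, $\pm e_2$ or $\pm(e_1-e_2)$. For a finite nonempty set $X$ put
$$\omega(X)=\max_X(x_1+x_2)-\min_Xx_1-\min_Xx_2 .$$
Then $\omega(X+E_j)=\omega(X)+j$. If $X$ and $Y$ have a common point, then $\omega(X\cup Y)\le\omega(X)+\omega(Y)$, as one sees by taking that point as the origin.

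*(a) If $X$ is connected, then $|X+E|-|X|\ge\omega(X)+2$.*

Translate $X$ so that both minima are zero, and take $(a,b)\in X$ with $a+b=\omega(X)$. The columns $0,\dots,a$ and the rows $0,\dots,b$ all meet $X$. In each of these columns take the point just above the highest point of $X$. In each of these rows take the point just to the right of the last point of $X$. These points lie in $(X+E)\setminus X$, so it suffices to show that they are distinct.

Suppose that $(a',b')$ is chosen both for its column and for its row. Then $X$ avoids the two rays which bound the quadrant $\{x_1\ge a',\ x_2\ge b'\}$. The point $(a,b)\in X$ is in this quadrant, and $(a',b'-1)\in X$ is not. A path between them changes each coordinate by at most one at a time, so it meets one of the rays. This contradicts connectedness.

*(b) If finite nonempty sets $Y_1,\dots,Y_r$ have a complete union, then $\sum_i(\omega(Y_i)+1)\ge2u+1$.*

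For $r=1$, translate $Y_1$ so that both minima are zero. It contains a point congruent to $(u,u)$, so $\omega(Y_1)\ge2u$.

Let $r>1$. The adjacency graph on $\mathbb Z^2/m\mathbb Z^2$ is connected. So, after renumbering and translating $Y_1$ by a vector of $m\mathbb Z^2$, the sets $Y_1+E$ and $Y_2+E$ meet. Then
$$\omega(Y_1\cup Y_2)+1\le(\omega(Y_1)+1)+(\omega(Y_2)+1).$$
Replace the two sets by their union and use induction.

Each $p+E_j$ is connected, so the components of $P+E_j$ have the form $Y_i+E_j$, where the $Y_i$ partition $P$. The sets $Y_i+E_j+E$ are pairwise disjoint. By (a) and (b),
$$|P+E_{j+1}|-|P+E_j|\ge\sum_i\big(\omega(Y_i)+j+2\big)\ge(2u+1)+(j+1)=2m+j. \qquad\square$$

**Proposition 5.4** *Let $n\ge3$. Then $|S_k|\ge(4m^2-5m+2)m^{n-3}$ for $k\ge n+1$. Hence, for every $t$,*
$$L(t)\ge(4m^2-5m+2)\,m^{n-3}\,(|t|-nm-1).$$

**Proof.** Fix one of the $m^{n-3}$ values $r$ of the coordinates $3,\dots,n-1$ modulo $m$. Take the points of $P_k$ and $S_k$ with this value and project them onto the first two coordinates. Call the resulting sets $P_k^r$ and $S_k^r$. Use in (3) only the vectors of $\Delta_u$ supported on the coordinates $1,2,n$. This gives
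$$P_k^r+E_u\subseteq S_{k+1}^r\subseteq P_{k+1}^r+mE .$$
By Lemma 5.1, $P_k^r$ is complete for $k\ge n-1$. By Lemma 5.2 it has at least $m^2+\binom u2$ points for $k\ge n$. For such $k$, Lemma 5.3 yields
$$|S_{k+1}^r|\ge m^2+\binom u2+\sum_{j=0}^{u-1}(2m+j)=4m^2-5m+2 .$$
Sum over $r$, and then over the layers $n+1,\dots,K-1$. □

### 5.2 The case m = 2

Here we bound two consecutive layers together. The idea is to add the same unit vector twice.

**Proposition 5.5** *Let $m=2$, and let $\Phi_k$ be the number of classes modulo $2\mathbb Z^n$ in which $P_k$ has at least two points. For $k\ge d$,*
$$|S_{k+1}|+|S_{k+2}|\ge(n+1)2^{n-1}+\Phi_k-\Phi_{k+2}. \tag{5}$$
*Hence $L(t)\ge(n+1)2^{n-2}|t|-O(1)$ for every $t$.*

**Proof.** By Lemma 5.1, both $P_k$ and $P_{k+2}$ meet each of the $2^{n-1}$ classes whose coordinate sum has the parity of $|t|-k$. Fix such a class, and let $Q$ and $Q'$ be the parts of $P_k$ and $P_{k+2}$ in it.

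For $p\in Q$ and $1\le j\le n$ we have $p+e_j\in S_{k+1}$. Put
$$g(p,j)=p+2e_j-2e_{i(p+e_j)} .$$
This point belongs to $P_{k+1}+e_j\subseteq S_{k+2}$ and to the fixed class. Hence the set $G$ of all values of $g$ satisfies $G\subseteq Q'+2\Delta_1$.

Call $(p,j)$ *fixed* if $i(p+e_j)=j$. In that case $g(p,j)=p$. Let $F$ be the number of fixed pairs. A fixed pair is determined by the point $p+e_j$ of $S_{k+1}$. So the sum of $F$ over all classes is at most $|S_{k+1}|$, while the sum of $|G|$ is at most $|S_{k+2}|$. Put $\phi(X)=1$ if $|X|\ge2$, and $\phi(X)=0$ otherwise. To obtain (5) it suffices to prove
$$F+|G|\ge n+1+\phi(Q)-\phi(Q'). \tag{6}$$

For each $j$ choose $p^j\in Q$ with maximal $j$-th coordinate. If $(p^j,j)$ is not fixed, then $g(p^j,j)$ exceeds the maximum over $Q$ in coordinate $j$, and in no other coordinate. Such points are distinct and lie outside $Q$. Therefore
$$F+|G|\ge n+|G\cap Q|. \tag{7}$$

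Suppose first that $Q'=\{p'\}$, and let $p\in Q$. Since $|p'|=|p|-2$ and the two points are congruent, there is a $j$ with $p'_j\le p_j-2$. No point of $G\subseteq p'+2\Delta_1$ has a $j$-th coordinate above $p_j$. So $(p,j)$ is fixed and $p\in G$. Thus $Q\subseteq G$, and (7) gives $F+|G|\ge n+|Q|$, which implies (6).

Now suppose that $|Q'|\ge2$. Then (6) follows from (7) unless $|Q|\ge2$ and no pair is fixed. In that remaining case, choose $j$ and $p\in Q$ such that $p_j$ is not maximal over $Q$. It is then at least 2 below the maximum, so $g(p,j)$ exceeds the maximum over $Q$ in no coordinate. It therefore differs from the $n$ points $g(p^1,1),\dots,g(p^n,n)$, and $|G|\ge n+1$. This proves (6).

Finally, sum (5) over $k$. The terms $\Phi_k$ telescope and lie between $0$ and $2^{n-1}$, and each layer is counted at most twice. □

### 5.3 The nD-case with m ≥ 3

For $m\ge3$, one step has to answer for at least two added units. This forces the layers to be exponentially larger than the $m^{d}$ residue classes require. We begin with the time axes, where the argument is short.

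**Proposition 5.6** *If $m\ge3$ and $t$ lies on a time axis, then $L(t)\ge\rho_m^{\,d}|t|-O(1)$.*

**Proof.** By symmetry let $t$ be a multiple of $e_n$. Project all layers onto the first $d$ coordinates, which does not change their sizes. Put $B'=\{0,\dots,u\}^d$. At a time instant which projects into $B'$, only the $n$-th recursion is available. Starting from $P_0=\{0\}$, it follows by induction that $P_k\supseteq B'\cap E_{uk}$. So $P_k\supseteq B'$ for $k\ge d$.

Let $b_h=|B'+E_h|$. By (4) and (3), for $k\ge d$ we have $B'+E_{u(j+1)}\subseteq S_{k+j+1}+mE_j$. Hence
$$b_{u(j+1)}\le\binom{d+j}j\,|S_{k+j+1}|. \tag{8}$$

The number $b_h$ counts the $s\in\mathbb N^d$ with $\sum_a\max(s_a-u,0)\le h$. Therefore
$$(1-z)\sum_hb_hz^h=\Big(m+\frac z{1-z}\Big)^d .$$
Suppose that $b_{u(j+1)}<\rho_m^d\binom{d+j}j$ for all $j\ge0$. Since $b_h$ increases with $h$, the left hand side would be less than
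$$\rho_m^d(1-z^u)\sum_j\binom{d+j}jz^{uj}=\rho_m^d(1-z^u)^{-d}$$
for every $z\in(0,1)$. This is false at the point $z$ which defines $\rho_m$.

So there is a $j$, depending only on $n$ and $m$, with $b_{u(j+1)}\ge\rho_m^d\binom{d+j}j$. By (8), all layers with index greater than $d+j$ have at least $\rho_m^d$ points. □

Away from the axes the layers need not contain a box. We then add the same vector several times, as in Section 5.2, but now on many coordinates at once. The constants have not been optimized.

**Proposition 5.7** *If $m\ge3$, then $L(t)\ge\frac1{10}2^{d/80000}m^d|t|-O(1)$ for every $t$.*

**Proof.** Put $c=\lfloor d/80000\rfloor$ and $\ell=5c$. If $c=0$ the claim follows from Lemma 5.1, so let $c\ge1$. Since $4\lfloor u/2\rfloor\ge m$, there are integers $\eta_1,\dots,\eta_4\in[0,u/2]$ with sum $m$. For a set $X\subseteq\{1,\dots,d\}$ of even size and $h=1,\dots,4$, define
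$$v_h(X)=\eta_h\sum_{a\in X}e_a+(u-2\eta_h)\frac{|X|}2e_n\ \in\Delta_{u|X|/2}.$$
This is additive over disjoint unions.

Fix $k\ge d$ with $k+4\ell<K$. By Lemma 5.1, choose $D\subseteq P_k$ with exactly one point for each value of the first $d$ coordinates modulo $m$. For each $h$ and each $s\in P_{k+(h-1)\ell}+\Delta_{u\ell}$, use (4) to fix one decomposition $s=p'+m\beta$ with $p'\in P_{k+h\ell}$ and $\beta\in\Delta_\ell$.

We count the pairs $(p,A)$ with $p\in D$, $A\subseteq\{1,\dots,d\}$ and $|A|=10c$. For such a pair, put $p^0=p$ and define $p^h$ and $\beta^h$ successively by the fixed decompositions
$$p^{h-1}+v_h(A)=p^h+m\beta^h,\qquad h=1,\dots,4 .$$
Let $A_h$ be the set of $a\in A$ with $\beta^h_a>0$, and let $A_0$ be the set of elements of $A$ in none of $A_1,\dots,A_4$. One of these five sets has at least $2c$ elements. Let $C$ consist of its $2c$ smallest elements.

Suppose that this set is $A_0$. In the first $d$ coordinates,
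$$p^4-p=m\Big(\sum_{a\in A}e_a-\sum_h\beta^h\Big).$$
So $p^4$ determines $p$ by its residues. It then determines $A_0=\{a\le d:p^4_a>p_a\}$, and hence $C$. The pair can be recovered from $p^4$ and $A\setminus C$. There are thus at most $|P_{k+4\ell}|\binom d{8c}$ pairs of this kind.

Suppose that the set is $A_h$ with $h\ge1$. By (4),
$$x:=p^{h-1}+v_h(C)\in P_{k+(h-1)\ell+c}+m\Delta_c .$$
The point $x$ and the set $A\setminus C$ determine $x+v_h(A\setminus C)=p^{h-1}+v_h(A)$, and hence $\beta^h$. The set $C$ is one of the at most $2^{5c}$ subsets of the support of $\beta^h$. Once $C$ is known, so are $A$ and $p^{h-1}$, and the residues of $p^{h-1}$ then determine $p$. The number of pairs of this kind is therefore at most
$$|P_{k+(h-1)\ell+c}|\binom{d+c}c\binom d{8c}32^c .$$

Let $M_k=|S_{k+4\ell}|+\sum_{h=1}^4|S_{k+(h-1)\ell+c}|$. Adding the five bounds and using (3), we obtain
$$m^d\binom d{10c}\le M_k\,32^c\binom{d+c}c\binom d{8c}.$$
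Since $d\ge20c$, we have
$$\binom d{10c}\Big/\binom d{8c}\ge\Big(\frac d{20c}\Big)^{2c},\qquad\binom{d+c}c\le\Big(\frac{3d}c\Big)^c .$$
Consequently
$$M_k\ge m^d\Big(\frac d{38400\,c}\Big)^c\ge2^cm^d\ge\tfrac12\,2^{d/80000}m^d .$$
In the sum of $M_k$ over $k$, each layer is counted at most five times. The claim follows. □

## 6 Two procedures with small stable patterns

Following Bleylevens et al. (2007), call a finite nonempty set $\Pi\subset\mathbb Z^n$ of constant total time a *stable pattern* if there is a vector $v\in\mathbb Z^n$ with $|v|=-1$ such that each $s\in\Pi$ satisfies $s-me_i+\Delta_u\subseteq\Pi+v$ for some $i$. Their linear method translates the pattern $\Delta_{nu}$. We construct two smaller ones.

### 6.1 The lexicographic method

This method always applies the first available recursion, as in Macaulay's construction of the resultant matrix. Put $\psi(a)=a$ for $a<u$ and $\psi(a)=a-1$ for $a\ge u$. Define
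$$P=\Big\{p\in\mathbb N^d:\ \sum_{a=1}^k\psi(p_a)\le k(u-1)\ \text{ for }k=1,\dots,d\Big\},\qquad S=P+E_u .$$
Apart from the function $\psi$, these are inequalities of the type studied by Stanley and Pitman (2002). The set $P$ is finite and contains $B'=\{0,\dots,u\}^d$.

**Proposition 6.1** *For every $t$, the whole state vector $w_t$ can be computed from $w_0$ in at most $|S|\,(|t|+n(nu+1))$ steps. A single action of a matrix $A_{x_i}^T$ takes at most $|S|(nu+2)$ steps.*

**Proof.** Let $s\in S\setminus B'$ and let $k$ be the first index with $s_k\ge m$. We claim that
$$s-me_k\in P. \tag{9}$$
The inequalities with index below $k$ hold because $\psi\le u-1$ on $\{0,\dots,u\}$. The others are violated by $s$ by at most $u$, because $s\in P+E_u$ and $\psi$ has increments at most 1. Subtracting $me_k$ lowers their left hand sides by
$$\psi(s_k)-\psi(s_k-m)\ge(s_k-1)-(s_k-m)=u .$$
This proves (9).

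For $T\ge0$, let $W$ consist of the $s\in\mathbb N^n$ with $(s_1,\dots,s_d)\in S$ and $|s|\le T+nu$. For $s\in W\setminus B$, let $i(s)$ be the first index with $s_{i(s)}\ge m$. The first $d$ coordinates of $s-me_{i(s)}$ form a point of $P$. This follows from (9) if $i(s)<n$, and from $B'\subseteq P$ if $i(s)=n$. Hence (2) holds. Moreover $W$ contains $Te_n+B$, and $|W|\le|S|(T+nu+1)$.

By translation and by permuting the coordinates, any $w_{z+Te_i}$ is obtained from $w_z$ within the same number of steps. Take $T=1$ for the second assertion. For the first, move along the $n$ axes in turn. □

**Proposition 6.2** *One has $|S|\le4m^2-5m+2$ if $n=3$, $|S|=(n+1)2^{n-2}$ if $m=2$, and $|S|\le4\kappa_m^{\,n-1}$ if $m\ge3$.*

**Proof.** For $n=3$, the set $P$ consists of the points $(a,b)\in\mathbb N^2$ with $a<u$ and $a+b\le2u-1$, together with those with $a=u$ and $b\le u$. So column $a$ of $S$ has at most $3u-a$ points for $0\le a<u$, at most $3u-a+1$ points for $u\le a\le2u$, and none for $a>2u$. The total is $4u^2+3u+1=4m^2-5m+2$.

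For $m=2$ we have $P=\{0,1\}^d$. Hence $|S|=2^d+d\,2^{d-1}=(n+1)2^{n-2}$.

For $m\ge3$, every $s\in S$ satisfies $\sum_a\psi(s_a)\le d(u-1)+u$. Also $\sum_{a\ge0}z^{\psi(a)}=z^{u-1}+1/(1-z)$ for $0<z<1$. With $z=1-1/u$ this gives
$$|S|\le z^{-d(u-1)-u}\big(z^{u-1}+u\big)^d=z^{-u}\kappa_m^d\le4\kappa_m^d. \qquad\square$$

**Corollary 6.3** *The smallest stable pattern has exactly $4m^2-5m+2$ points if $n=3$, and exactly $(n+1)2^{n-2}$ points if $m=2$.*

**Proof.** By (9) and $B'\subseteq P$, the lift of $S$ to a hyperplane of constant total time is a stable pattern with $v=-e_n$.

Conversely, let $\Pi$ be any stable pattern and start from one of its points. Choosing the recursions as in the definition gives an infinite sequence of layers $S_k\subseteq\Pi+kv$ in $\mathbb Z^n$. The estimates for the layers in Propositions 5.4 and 5.5 do not use nonnegativity of the coordinates, so they apply. For $m=2$, average (5) over $k$. □

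### 6.2 The splitting method

The second method arranges the coordinates in a binary tree. Patterns of this shape are related to the Minkowski sums of simplices studied by Postnikov (2009). A direct count suffices here.

**Proposition 6.4** *There is a stable pattern with at most $(2m-1)^{n-1}$ points which can be shifted along every time axis. If all $t_i\ge m-1$, then*
$$L(t)\le(2m-1)^{n-1}(|t|-nu)+\binom{nm}n .$$

**Proof.** By induction on $n\ge1$ we construct a set $U\subseteq\mathbb N^n$ with the following properties.

(a) $(u,\dots,u)\in U$ and $U+\mathbb N^n\subseteq U$.

(b) If $s\in U$ and $|s|>nu$, then $s-me_i\in U$ for some $i$.

(c) The set $\Pi=U\cap\Delta_{nu}$ has at most $(2u+1)^{n-1}$ points.

For $n=1$ take $U=\mathbb N$. Suppose that $U$ has been constructed in dimension $n$. The coordinates of each point of $\Pi$ sum to $nu$, so some coordinate has mean at most $u$ over $\Pi$. Renumber so that it is the last one, and put
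$$U'=\{(s_1,\dots,s_{n-1},a,b)\in\mathbb N^{n+1}:\ (s_1,\dots,s_{n-1},a+b-u)\in U\}.$$

Property (a) is inherited. For (b), a point of $U'$ with total time above $(n+1)u$ corresponds to a point of $U$ with total time above $nu$. Apply (b) to that point. If the index obtained is less than $n$, use the same index. If it is $n$, then $a+b-u\ge m$, that is, $a+b\ge2u+1$. So $a$ or $b$ is at least $m$, and we subtract $m$ from it. For (c),
$$|U'\cap\Delta_{(n+1)u}|=\sum_{s\in\Pi}(s_n+u+1)\le(2u+1)|\Pi| .$$
This completes the induction. For $s\in\Pi$ and any $j$, apply (b) to $s+e_j$ and then use (a). This shows that $\Pi$ is stable with $v=-e_j$.

Now let all $t_i\ge u$, and put $K=|t|-nu$. Choose a path $0=z^0,z^1,\dots,z^K=t-(u,\dots,u)$ whose increments are unit vectors, and set
$$W=\{s\in\mathbb N^n:|s|\le nu\}\ \cup\ \bigcup_{k=1}^K(z^k+\Pi).$$
Then $t\in W$. At a point outside $B$ with $|s|\le nu$, any available recursion satisfies (2).

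Let $s\in z^k+\Pi$ with $k\ge1$. By (a) and (b), there is an $i$ with $s-me_i\in z^{k-1}+U$. In particular $s_i\ge m$. A point $s-me_i+\alpha$ with $|\alpha|\le u$ has total time $nu+k'$ for some $k'\le k-1$. If $k'\le0$, it belongs to $W$. Otherwise (a) shows that it lies in $z^{k-1}+U\subseteq z^{k'}+U$, and hence in $z^{k'}+\Pi$. So $W$ is a computation, and $|W|\le\binom{nm}n+K|\Pi|$. □

This completes the proof of Theorem 4.1.

## 7 Comparison of the bounds

Table 1 lists numbers of steps per unit of total time for full recursions. The last row has the parameters of the worked example of Bleylevens et al. (2007), a polynomial of degree 8 in four variables.

**Table 1.** Bounds on the slope of $L(t)$.

| $n$ | $m$ | Earlier lower bound | New lower bound | New upper bound | Linear method |
|---|---|---|---|---|---|
| 3 | 2 | 1/2 | 8 | 8 | 10 |
| 3 | 3 | 1/3 | 23 | 23 | 28 |
| 3 | 7 | 1/7 | 163 | 163 | 190 |
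| 10 | 2 | 1/2 | 2816 | 2816 | 92378 |
| 4 | 7 | 1/7 | 1141 | 2197 (all $t_i\ge6$) | 2925 |

For $n=3$ and $m=2$, Bleylevens et al. (2007, Section 7.2) found a pattern of 8 points. They proposed to use it along one axis, and to use a pattern of 9 points along the other two. Theorem 4.1 shows that 8 is optimal. It also shows that the larger pattern can be avoided, since changing the axis has only a bounded cost.

For fixed $m$ and growing $n$, the $n$-th root of the slope $\binom{nm-1}{n-1}$ of the linear method tends to $m^m/(m-1)^{m-1}$. This exceeds $2m-1$ and, for $m\ge3$, also $\kappa_m$. For dominated quartics ($m=3$) the base of the exponential drops from $6.75$ to $5$, and on the axes it cannot drop below $3.125$.

## 8 Conclusions and Discussion

For full recursions, the shortest path problem is now solved up to a bounded additive term for all 3D-systems and for all systems of order two. In terms of the state dimension $N=m^n$, the optimal slope for $m=2$ is $N(1+\log_2N)/4$. For each fixed $m\ge3$ and large $n$ it exceeds $N^{1+\varepsilon}$, for some $\varepsilon>0$ depending on $m$. A cost per unit of time which is nearly linear in $N$ is therefore out of reach of the recursions alone.

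Our lower bounds use only the terms of degree exactly $m-1$ in the polynomials $f^{(i)}$. They remain valid when terms of lower degree are absent.

The exact slope for $n\ge4$ and $m\ge3$ remains open, as does the base of its exponential growth. We also do not know whether in those cases it depends on the direction of $t$.
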